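# The Price of Standard Mixed Pallets on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manufacturer that offers only $m$ standard mixed pallets may impose higher inventory costs on its customers than one that builds every pallet to order. We determine the typical size of this difference in the model of Yaman and Şen, with the designs optimized for the given demands. Pallets have $Q$ rows, there are $\ell+1$ products and $k$ customer–period pairs, and $Q$ grows while the other parameters stay fixed. We assume that demands are random and well spread modulo the pallet capacity, and that the cheapest product to hold and the cheapest to backlog are unique. We also assume that every demand is at least $Q^{1-m/k+\theta}$ pallets for a fixed $\theta>0$. For $1\le m<\min\{k,\ell\}$, the difference then has, in probability, the exact order
$$Q^{(1-m/k)(1-m/\ell)}\,(\varphi(Q)/Q)^{1/(k\ell)},$$
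where $\varphi$ is Euler's function. The exponent $1-m/k$ in the volume condition cannot be lowered. The main step is to show that the same expression gives the typical maximum-norm distance from a random $k\times\ell$ matrix modulo $Q$ to the matrices of rank at most $m$.

**Keywords** Mixed pallet design, probabilistic analysis, matrices modulo an integer, geometry of numbers

## 1. Introduction

Customers who buy several products from one manufacturer would like to choose the contents of every pallet. Since this is expensive, a manufacturer may offer a short catalogue of mixed pallets next to its full pallets. Yaman and Şen (2008) studied the choice of such a catalogue for a beverage producer whose customers' demands are known. They proved that the problem is NP-hard and gave an integer programming formulation with valid inequalities. On the company's data, one design brought large savings and a second brought smaller ones.

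This leaves open how close a short catalogue comes to pallets built to order. We call the remaining cost difference the *price of standardization*. It should depend on the number of customers as well as on the number of designs, because a catalogue can be fitted to a few customers better than to many. The linear relaxation of Yaman and Şen gives no information here, as its value is always zero.

We determine the price on random instances with tall pallets and large orders. Suppose there are $m$ designs, $\ell+1$ products and $k$ customer–period pairs, with $1\le m<\min\{k,\ell\}$. Under the assumptions listed in the abstract, the price has order
$$B_0=Q^{\alpha}\left(\frac{\varphi(Q)}{Q}\right)^{1/(k\ell)},\qquad \alpha=\Big(1-\frac mk\Big)\Big(1-\frac m\ell\Big). \tag{1}$$
The factor involving $\varphi$ lies between a constant times $(\log\log Q)^{-1/(k\ell)}$ and $1$. The formula is symmetric in $k$ and $\ell$. With one period and one design, ten customers buying three products pay a price of order about $Q^{9/20}$, and so do two customers buying eleven products. Two customers buying three products pay about $Q^{1/4}$, whereas a design chosen before seeing their demands costs them at least a multiple of $Q^{1/2}$.

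The literature on related design problems is mainly algorithmic. Gaul, Kurz and Rambau (2010) and Kießling, Kurz and Rambau (2019) give heuristic and exact methods for lot-type design in fashion retail. Fischetti, Monaci and Salvagnin (2016) give heuristics for prepack optimization. We are not aware of an asymptotic analysis of the optimal value on random instances for any of these problems.

The closest mathematical work counts matrices of given rank modulo a prime $Q$ whose entries are small. Ahmadi and Shparlinski (2007) obtain an asymptotic formula, which needs boxes of side at least $Q^{(1+\alpha)/2}$. El-Baz, Lee and Strömbergsson (2022) find the order of the count for nonsquare matrices in boxes of every size centered at the origin. Mohammadi, Ostafe and Shparlinski (2023) treat polynomial entries. Our problem requires a box in random position, which need not contain any matrix of low rank. We show that the threshold side for containing one is $B_0$. This holds for every modulus and includes square matrices.

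Several ideas in the proof are classical. Working modulo the full pallets is a group relaxation in the sense of Gomory (1969). Karmarkar, Karp, Lueker and Odlyzko (1986) used second moments to locate the optimum of a random integer problem. Katznelson (1994) counted integer matrices by sorting them according to the primitive lattice they span.

Section 2 defines the problem and proves the lower bounds. Section 3 proves the theorem on random matrices. Section 4 converts low-rank matrices into pallets and orders, which gives the main result, Theorem 3. Section 5 concludes.

## 2. Problem Definition and Lower Bounds

There are customers $c\in C$, products $i=1,\dots,n$ with $n\ge2$, and periods $t=1,\dots,\tau$. A pallet carries $Q$ rows, and a row carries $Q_2$ units of one product. A *design* is a vector $q\in\mathbb Z_+^n$ with coordinate sum $Q$. The full pallets $Qe_i$ are always offered. The manufacturer adds a catalogue $J$ of other designs, which it may choose freely.

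Customer $c$ starts without stock, buys whole pallets and faces the demands $d_{cit}$. At the end of period $t$ it pays $h_{cit}$ per unit held and $\pi_{cit}$ per unit backlogged. All demand must be met by the end of period $\tau$.

Let $z(J)$ be the minimum total cost of the customers. Let $z_m=\min_{|J|\le m}z(J)$, and let $z_\infty$ be the cost when all designs are offered. The price of standardization is
$$\Delta_m=z_m-z_\infty .$$
We put $k=|C|\tau$ and $\ell=n-1$. A demand of $v$ pallets means $vQQ_2$ units.

For example, let $Q=6$, $Q_2=1$ and $\tau=1$, and let two customers demand $(13,14,15)$ and $(17,16,15)$. The design $(1,2,3)$ serves both exactly. The first customer buys it once, the second buys it five times, and both complete their orders with full pallets. Modulo $6$, the two demands are multiples of one vector.

We make two assumptions throughout.

**(A1)** The cost coefficients are positive. For each pair $s=(c,t)$, a unique product $i^+$ minimizes $h_{cit}$ and a unique product $i^-$ minimizes $\pi_{cit}$.

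**(A2)** The demands are random integers, each at least three pallets. Each possible array of their residues modulo $QQ_2$ has probability at most $\rho\,(QQ_2)^{-kn}$, for a constant $\rho$.

The cost data of Yaman and Şen satisfy (A1). The residue condition in (A2) holds, for instance, if the demands are independent and each is uniform on at least $QQ_2$ consecutive integers. The randomness only selects the instance: the manufacturer sees the demands before choosing $J$.

We let $Q\to\infty$ through all integers and keep $|C|,\tau,n,m,Q_2,\rho$ and the costs fixed. Constants in $O$, $\ll$ and $\asymp$ may depend on the fixed parameters. Let $\omega(Q)$ be the number of primes dividing $Q$. We use the standard facts that $2^{\omega(Q)}$, $Q/\varphi(Q)$ and the number of divisors of a fixed power of $Q$ are all $Q^{o(1)}$.

We write $R=\mathbb Z/Q\mathbb Z$. The symbol $\|\cdot\|$ denotes the maximum norm, computed over $R$ with least absolute residues. "Length" means Euclidean length.

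For $s=(c,t)$, let $D_s$ be the vector of demands of customer $c$ summed over periods $1,\dots,t$. Let $x_s$ be its cumulative purchase, counted in rows. Then $x_s$ belongs to
$$\mathcal X=\Big\{x\in\mathbb Z^n:\sum_i x_i\equiv0 \pmod Q\Big\}.$$
The total cost is $\sum_sF_s(x_s)$, where
$$F_s(x)=\sum_i\big[h_{cit}(Q_2x_i-D_{si})^++\pi_{cit}(D_{si}-Q_2x_i)^+\big],$$
except that $F_s(x)=\infty$ if $t=\tau$ and some demand is unmet. Fix a minimizer $x_s^*$ of $F_s$ on $\mathcal X$.

Let $u_s=\lceil D_s/Q_2\rceil$, and let $\sigma_s\in\{0,\dots,Q-1\}$ be congruent to $-\sum_iu_{si}$ modulo $Q$. The two natural ways to reach a whole number of pallets are
$$x_s^+=u_s+\sigma_se_{i^+},\qquad x_s^-=u_s-(Q-\sigma_s)e_{i^-}.$$

**Proposition 1** *Let $x\in\mathcal X$ have $F_s(x)<\infty$. Then*
$$\|x-x_s^+\|\ll F_s(x)-F_s(x_s^*)+1,$$
*or else $t<\tau$ and the same bound holds for $\|x-x_s^-\|$. Moreover, $z_\infty=\sum_sF_s(x_s^*)$ for large $Q$.*

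**Proof.** Drop the indices $c,t$ from the costs. Put $v=x-u_s$, $w=\sum_iv_i$ and $\tilde F(v)=\sum_i(h_iv_i^++\pi_iv_i^-)$. Then $w\equiv\sigma_s\pmod Q$, and $F_s(x)=Q_2\tilde F(v)+O(1)$ wherever $F_s$ is finite.

If $w\ge0$, then $w\ge\sigma_s$ and
$$\tilde F(v)-\tilde F(x_s^+-u_s)=h_{i^+}(w-\sigma_s)+\sum_i\big[(h_i-h_{i^+})v_i^++(\pi_i+h_{i^+})v_i^-\big].$$
By (A1), the right side is $\gg (w-\sigma_s)+\sum_{i\ne i^+}|v_i|\ge\|x-x_s^+\|$. Since $F_s(x_s^+)\ge F_s(x_s^*)$, the bound follows. If $w<0$, then $t<\tau$ and $w\le\sigma_s-Q$. The same computation applies with the roles of $h$ and $\pi$ exchanged.

Taking $x=x_s^*$ gives $\|x_s^*-D_s/Q_2\|\le Q+O(1)$. Every demand is at least three pallets, so for large $Q$ the increments of $x^*_{(c,t)}$ in $t$, starting from zero, are nonnegative. Their coordinate sums are divisible by $Q$, so they can be split into pallets. $\square$

For $x\in\mathcal X$, let $\bar x\in R^\ell$ be the residue of its first $\ell$ coordinates. This map is a homomorphism with kernel $Q\mathbb Z^n$. Choosing a sign for each $s$ and using $\bar x_s^{\pm}$ as row $s$ gives $2^k$ matrices in $R^{k\times\ell}$. We call them the *reference matrices*.

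Suppose the demand residues are uniform. Then the vectors $u_s \bmod Q$ are uniform and independent, and $\bar x_s^\pm$ is the image of $u_s$ under a surjective homomorphism $R^n\to R^\ell$. Hence each reference matrix is uniform. Under (A2), each reference matrix $X$ therefore satisfies
$$\Pr(X\in\mathcal E)\le\rho\,|\mathcal E|\,Q^{-k\ell}\qquad\text{for every }\mathcal E\subseteq R^{k\times\ell}. \tag{2}$$

Now suppose that designs $q_1,\dots,q_m$ are offered, and let $y_{sj}$ be the cumulative number of pallets of design $j$ bought up to $s$. The matrix with rows $\bar x_s$ equals $YG$, where $Y=(y_{sj})$ and $G$ has rows $\bar q_j$. It thus lies in
$$\mathcal M=\{YG:Y\in R^{k\times m},\ G\in R^{m\times\ell}\}.$$
We call the members of $\mathcal M$ the matrices of rank at most $m$.

To count them, call an $m\times d$ matrix over $R$ *primitive* if it has rank $m$ modulo every prime $p\mid Q$. Let $\mathcal V_d$ be the set of row spans of primitive $m\times d$ matrices. Each $V\in\mathcal V_d$ is isomorphic to $R^m$. By the Smith normal form, $GL_d(R)$ acts transitively on $\mathcal V_d$, and every subgroup of $R^d$ with $m$ generators lies in a member of $\mathcal V_d$.

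The number of primitive matrices is
$$Q^{md}\prod_{p\mid Q}\ \prod_{i=d-m+1}^d(1-p^{-i}).$$
For $d>m$ this is $\asymp Q^{md}$. For $d=m$ it is $\asymp Q^{m^2}\varphi(Q)/Q$, and it equals the number of bases of each $V$. Hence $|\mathcal V_d|\asymp Q^{m(d-m)}Q/\varphi(Q)$ for $d>m$. For $m<\min\{k,\ell\}$ we obtain
$$|\mathcal M|\le|\mathcal V_\ell|\,Q^{mk}\asymp(Q/B_0)^{k\ell}. \tag{3}$$

**Theorem 1** *Assume (A1), (A2) and $1\le m<\min\{k,\ell\}$. For every $\varepsilon>0$ there is a constant $A$ such that, for large $Q$, each of the following holds with probability at least $1-\varepsilon$.*

*(i) $\Delta_m\ge B_0/A$.*

*(ii) $\Delta_m\ge Q^{1-m/k-\beta m/\ell}/A$, provided that every demand is at most $Q^\beta$ pallets for a fixed $\beta\in(0,1-m/k)$.*

*(iii) $z(J)-z_\infty\ge Q^{1-m/\ell}/A$, for any given catalogue $J$ of at most $m$ designs that is fixed before the demands are drawn.*

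**Proof.** Let $1\le b\le Q$, and consider a plan of cost at most $z_\infty+b$. By Proposition 1, its matrix $YG$ is within $O(b)$ of a reference matrix. If $YG$ must lie in a deterministic set $\mathcal S$, then by (2) such a plan exists with probability $O(|\mathcal S|(b/Q)^{k\ell})$.

For (i), take $\mathcal S=\mathcal M$ and use (3). In (ii), such a plan buys $O(Q^\beta)$ pallets, so we may take $|\mathcal S|\ll Q^{\beta km+m\ell}$. In (iii), $G$ is fixed, so we may take $|\mathcal S|\le Q^{km}$. In each case, setting $b$ equal to the stated bound makes the probability $O(A^{-k\ell})$. $\square$

The exponents in (ii) and (iii) are both strictly larger than $\alpha$.

## 3. Distance to the Matrices of Low Rank

We now show that the counting bound (3) gives the true distance from a random matrix to $\mathcal M$. We use Minkowski's two theorems and their standard consequences (Cassels 1959). In particular, a lattice of rank $r$ with $r$ independent vectors of length at most $H$ has a basis of vectors of length $O(H)$. It also has $O(H^r/\det)$ points of length at most $H$.

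### 3.1 Two Counting Estimates

For a subgroup $V\subseteq R^d$, let $V^\perp$ be its annihilator under the dot product, and let $\Lambda_V$ be its preimage in $\mathbb Z^d$. Given $\delta>0$, call $V\in\mathcal V_d$ *regular* if the following two conditions hold:

- every nonzero vector of $\Lambda_V$ has length at least $Q^{1-m/d-\delta}$;
- every nonzero vector of $\Lambda_{V^\perp}$ has length at least $Q^{m/d-\delta}$.

**Proposition 2** *For $1\le m\le d$, the fraction of members of $\mathcal V_d$ that are not regular is at most $Q^{-d\delta+o(1)}$.*

**Proof.** If $m=d$, the only member is $R^d$, which is regular. Let $m<d$, let $V$ be uniform in $\mathcal V_d$, and put $b=Q^{1-m/d-\delta}$.

Take a nonzero $v\in\mathbb Z^d$ of length below $b$, and let $g=\gcd(v_1,\dots,v_d,Q)\le b$. The residue of $v$ has order $Q/g$. The group $GL_d(R)$ is transitive on the elements of this order. There are at least $(Q/g)^d/\zeta(d)$ of them in $R^d$ and at most $(Q/g)^m$ in $V$. Thus $\Pr(v\in\Lambda_V)\ll(Q/g)^{m-d}$.

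At most $(3b/g)^d$ vectors correspond to each $g$. The total probability is therefore
$$\ll b^dQ^{m-d}\sum_{g\mid Q}g^{-m}\le Q^{-d\delta+o(1)}.$$
The subgroup $V^\perp$ is uniform in the corresponding family of rank $d-m$, so the same argument applies to it. $\square$

**Proposition 3** *Fix $d$ and $d'$. Uniformly in the real number $\mu$, at most $Q^{\mu(d+d'-\mu)+o(1)}$ matrices in $R^{d\times d'}$ have a row span with exactly $Q^\mu$ elements.*

**Proof.** The row span is isomorphic to $\bigoplus_i\mathbb Z/u_i\mathbb Z$, where $i\le\min\{d,d'\}$ and $u_{i+1}\mid u_i\mid Q$. There are $Q^{o(1)}$ such sequences, so we may fix one.

Suppose first that $Q$ is a prime power. All entries have additive order dividing $u_1$. Some entry has order exactly $u_1$, and it divides all the others. There are at most $dd'$ choices for its position and at most $u_1^{d+d'-1}$ choices for the entries in its row and column.

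Clearing that row and column by elementary operations leaves a $(d-1)\times(d'-1)$ matrix with invariants $u_2,u_3,\dots$. Together with the pivot row and column, this smaller matrix determines the original one. By induction, the count is $O(\prod_iu_i^{d+d'+1-2i})$.

For general $Q$, the Chinese remainder theorem gives the same bound with an extra factor $O(1)^{\omega(Q)}=Q^{o(1)}$. Finally, write $u_i=Q^{\mu_i}$, so that $0\le\mu_i\le1$ and $\sum_i\mu_i=\mu$. Then $\sum_i(2i-1)\mu_i\ge\int_0^\mu2x\,dx=\mu^2$, which gives the claim. $\square$

### 3.2 The Second Moment

**Theorem 2** *Let $1\le m<\min\{k,\ell\}$, and let $X$ be uniform in $R^{k\times\ell}$. For every $\varepsilon>0$ there is a constant $A$ such that, for all large integers $Q$,*
$$\Pr\Big(B_0/A\le\min_{M\in\mathcal M}\|X-M\|\le AB_0\Big)\ge1-\varepsilon .$$

**Proof.** The lower bound follows from (3) by a union bound. The statement is invariant under transposition, so for the upper bound we assume $k\ge\ell$.

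Write $\mathcal V=\mathcal V_\ell$ and $\eta=(m/k)(1-m/\ell)$, so that $\alpha=1-m/\ell-\eta$. We fix a small $\delta\in(0,\eta/2)$, depending only on $k,\ell,m$, and put
$$\nu=\lceil(\ell+1)/\delta\rceil,\qquad H=Q^{m/\ell+\eta+\delta},\qquad B=\lceil A_1B_0\rceil .$$
The constant $A_1\ge1$ is chosen last.

*The random variable.* Consider a random vector in $R^\ell$ with independent coordinates, each a sum of $\nu$ independent uniform elements of $\{0,\dots,B-1\}$. Let $f_1$ be its probability mass function. For a $k\times\ell$ matrix, let $f$ be the product of $f_1$ over the rows. Then $f\le B^{-k\ell}$, and $f$ is supported on matrices of norm at most $\nu B$.

Let $\hat f_1(\xi)=\sum_xf_1(x)e^{2\pi\mathrm i\,x\cdot\xi/Q}$. If the least absolute representative of $\xi$ is longer than $H$, summing a geometric series in its largest coordinate gives
$$|\hat f_1(\xi)|\le\big(\sqrt\ell\,Q/(2BH)\big)^\nu\ll Q^{-\nu\delta/2}.$$
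Such $\xi$ therefore contribute $O(1/Q)$ in total to $\sum_\xi|\hat f_1(\xi)|^2$.

Let $K$ be a constant. Call $(V,M)$ *admissible* if $V\in\mathcal V$ is regular and the rows of $M\in R^{k\times\ell}$ generate a subgroup of $V$ of index at most $K$. Define
$$Z=\frac{Q^{k\ell}}{|\mathcal V|\,Q^{mk}}\sum_{(V,M)\text{ admissible}}f(X-M).$$
If $Z>0$, then $X$ is within $\nu B$ of $\mathcal M$.

*The first moment.* The mean of $Z$ is the fraction of pairs $(V,M)$ with $V\in\mathcal V$ and $M\in V^k$ that are admissible. Let $a(u)$ be the number of subgroups of index $u$ in $\mathbb Z^m$. The probability that $k$ uniform elements of $V$ generate a subgroup of index above $K$ is at most $\sum_{u>K}a(u)u^{-k}$.

Since $k>m$, the series $\sum_ua(u)u^{-k}=\zeta(k)\zeta(k-1)\cdots\zeta(k-m+1)$ converges (see Lubotzky and Segal 2003). By Proposition 2, we can therefore fix $K$ so that $\mathbb EZ\ge1-\varepsilon$ for large $Q$.

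For the second moment, put $\psi(F)=\sum_{X'}f(X')f(X'+F)$. Then
$$\mathbb EZ^2=\frac1{|\mathcal V|^2}\sum_{V,V'\text{ regular}}\Theta(V,V'),\qquad \Theta(V,V')=Q^{k\ell-2mk}\sum_{M,M'}\psi(M-M'),$$
where $(V,M)$ and $(V',M')$ are admissible. Call the pair $V,V'$ *close* if $u=[V+V':V]\le Q^{\eta/2}$, and *far* otherwise.

*Close pairs.* Suppose $\psi(M-M')\ne0$. Each row of $M-M'$ lies in $V+V'$ and has a representative $w\in\mathbb Z^\ell$ of length $O(B)$. Then $uw\in\Lambda_V$ has length $O(Q^{1-m/\ell-\eta/2})$. Since $V$ is regular and $\delta<\eta/2$, this forces $w=0$ for large $Q$. Thus $M=M'$.

It follows that $V\cap V'$ has index at most $K$ in both $V$ and $V'$. Hence
$$K!\,\Lambda_V\subseteq\Lambda_{V'}\subseteq\Lambda_V/K!.$$
For given $V$, this leaves a number of choices for $V'$ that is bounded in terms of $K$ and $\ell$. Each has $\Theta(V,V')\le Q^{k\ell-mk}\psi(0)\le Q^{k\ell-mk}B^{-k\ell}$. By (3), the close pairs contribute $O_K(A_1^{-k\ell})$ to $\mathbb EZ^2$.

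*Far pairs.* Let $L=\Lambda_{V^\perp}\cap\Lambda_{V'^\perp}$, and let $n_L$ be the number of points of $L$ of length at most $H$. Dropping the index conditions on $M,M'$ and applying Fourier inversion to each row gives
$$\Theta(V,V')\le\Big(\sum_{\xi\in V^\perp\cap V'^\perp}|\hat f_1(\xi)|^2\Big)^k\le\big(n_L+O(1/Q)\big)^k .$$
Pairs with $n_L=1$ contribute at most $1+o(1)$. We show that the remaining far pairs contribute $o(1)$.

Suppose $n_L>1$. Let $P$ be the set of integer points in the real span of these $n_L$ points. It is a primitive sublattice of $\mathbb Z^\ell$, meaning that a basis of $P$ extends to a basis of $\mathbb Z^\ell$. Let $r\ge1$ be its rank, and write $[P:P\cap L]=Q^\mu$. This index divides $Q^r$, so $0\le\mu\le r$ and $\mu$ takes only $Q^{o(1)}$ values.

The lattice $P\cap L$ has $r$ independent vectors of length at most $H$. Hence $\det P\le H^r$ and
$$n_L\ll\frac{H^r}{Q^\mu\det P}. \tag{4}$$
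Regularity of $V$ and Minkowski's first theorem give $Q^\mu\det P\gg Q^{r(m/\ell-\delta)}$, so also
$$n_L\ll Q^{r(\eta+2\delta)}. \tag{5}$$
We bound $\ell$ of the $k$ factors in $n_L^k$ by (4) and the other $k-\ell$ by (5). Since $m+\eta k=2m-m^2/\ell$, we obtain
$$\Theta(V,V')\ll Q^{\,r(2m-m^2/\ell)-\mu\ell+2k\ell\delta}\,(\det P)^{-\ell}. \tag{6}$$

Next, fix $P$ and $\mu$, and let $V,V'$ be independent and uniform in $\mathcal V$. They are the row spans of independent uniform matrices $G,G'\in R^{m\times\ell}$, conditioned on both being primitive. This condition has probability $\gg1$, so we may remove it at the cost of a constant factor.

The index $[P:P\cap L]$ is the size of the image of $P$ under the stacked matrix $\binom{G}{G'}$. Because $P$ is primitive, this map is given in a basis of $P$ by a uniform $2m\times r$ matrix. Proposition 3, applied to its transpose, yields
$$\Pr\big([P:P\cap L]=Q^\mu\big)\le Q^{-(r-\mu)(2m-\mu)+o(1)}. \tag{7}$$

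To sum over $P$, note that $P$ is determined by $r$ vectors attaining its successive minima. Their lengths are at least $1$ and have product $O(\det P)$. Therefore
$$\sum_{\det P\le H^r}(\det P)^{-\ell}\ll\Big(\sum_{w\in\mathbb Z^\ell,\ 0<\|w\|\ll H^r}\|w\|^{-\ell}\Big)^r\ll(\log Q)^r. \tag{8}$$
By (6)–(8), the pairs with given $r$ and $\mu$ contribute at most $Q^{\Phi(r,\mu)+2k\ell\delta+o(1)}$, where
$$\Phi(r,\mu)=-\frac{rm^2}{\ell}+\mu(r+2m-\ell-\mu).$$

The function $\Phi$ is affine in $r$, and
$$\Phi(\ell,\mu)=-(m-\mu)^2,\qquad \Phi(\mu,\mu)=-\frac{\mu(\ell-m)^2}{\ell}.$$
If $r=\ell$, then $P=\mathbb Z^\ell$ and $Q^\mu=|V+V'|>Q^{m+\eta/2}$, because the pair is far. Thus $\Phi\le-\eta^2/4$.

If $r<\ell$ and $0<\mu\le r$, then $\Phi(r,\mu)$ is a convex combination of the two displayed values with positive weight on the second, so it is negative. Also $\Phi(r,0)=-rm^2/\ell<0$.

By compactness, $\Phi\le-\gamma$ in all these cases for some $\gamma>0$ depending only on $k,\ell,m$. We choose $\delta<\gamma/(4k\ell)$. The far pairs with $n_L>1$ then contribute $o(1)$.

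Altogether, $\mathbb EZ^2\le1+o(1)+O_K(A_1^{-k\ell})$. For a large constant $A_1$ and large $Q$, this is at most $1+\varepsilon$. The Cauchy–Schwarz inequality gives
$$\Pr(Z>0)\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\ge1-3\varepsilon .$$
Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

## 4. From Matrices to Pallets

A factorization $M=YG$ over $R$ is not yet a purchase plan. The rows of $G$ must fit on a pallet. The entries of $Y$ must be nondecreasing in time, and small enough that the mixed pallets do not exceed the demand.

Fix $\theta\in(0,1]$. Call $M\in R^{k\times\ell}$ *realizable* if $M\equiv YG\pmod Q$ for integer matrices $Y$ and $G$, of sizes $k\times m$ and $m\times\ell$, such that

- the entries of $G$ lie in $S=\{0,\dots,\lfloor Q/n\rfloor\}$;
- the entries $y_{(c,t),j}$ of $Y$ lie in $[0,Q^{1-m/k+\theta/2}]$ and are nondecreasing in $t$.

**Proposition 4** *Let $1\le m\le\min\{k,\ell\}$ and $\delta=\theta/(4k+4)$. For large $Q$, at most $Q^{m(k+\ell-m)-\delta/2}$ members of $\mathcal M$ are not realizable.*

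**Proof.** Every $M\in\mathcal M$ has all its columns in some $U\in\mathcal V_k$. There are $Q^{m(k-m)+o(1)}$ choices of $U$, and each accounts for $Q^{m\ell}$ matrices. By Proposition 2, we may discard the $U$ that are not regular. It suffices to show that, for regular $U$, at most a fraction $Q^{-\delta+o(1)}$ of its matrices are not realizable.

We first find a suitable basis of $U$. The lattice $\Lambda_U$ has determinant $Q^{k-m}$. By regularity and Minkowski's second theorem, it has a basis $b_1,\dots,b_k$ of vectors of length $O(Q^{1-m/k+(k-1)\delta})$.

Put $W=Q^{1-m/k+k\delta}$. Let $y_0\in\Lambda_U$ be a nearest lattice point to the vector whose $(c,t)$ coordinate is $2tW$. For large $Q$, every vector
$$y=y_0+\sum_ia_ib_i,\qquad a_i\in\mathbb Z,\quad 0\le a_i\le Q^{\delta/2}, \tag{9}$$
has its $(c,t)$ coordinate in $[(2t-1)W,(2t+1)W]$. Its coordinates are therefore nonnegative, nondecreasing in $t$ and at most $3\tau W$.

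We select $m$ vectors of the form (9), one at a time, that are independent in $U/pU$ for every prime $p\mid Q$. Suppose fewer than $m$ have been selected. For each $p\mid Q$, take a nonzero linear form $\chi_p$ on $U/pU$ that vanishes on them. Let $i(p)$ be the largest index with $\chi_p(b_{i(p)})\ne0$.

Choose $a_1,\dots,a_k$ in this order. Given the earlier choices, the requirement $\chi_p(y)\ne0$ excludes one residue class modulo $p$ for $a_{i(p)}$. By inclusion and exclusion, each $a_i$ has at least $Q^{\delta/2}\varphi(Q)/Q-2^{\omega(Q)}>0$ permitted values. So the selection succeeds.

The selected vectors form a basis of $U$. Let $Y_1$ have them as columns. Then $G_1\mapsto Y_1G_1$ is a bijection from $R^{m\times\ell}$ to the matrices with columns in $U$.

We next rescale the factorization. Let $\mathcal P$ be the set of primes in $(Q^\delta,2Q^\delta]$ that do not divide $Q$, so that $|\mathcal P|=Q^{\delta-o(1)}$. For $p\in\mathcal P$ we have
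$$Y_1G_1=(pY_1)(p^{-1}G_1),$$
and $pY_1$ meets the conditions on $Y$ for large $Q$. Let $G_1$ be uniform, and let $E_p$ be the event that all entries of $p^{-1}G_1$ lie in $S$. If some $E_p$ occurs, then $Y_1G_1$ is realizable. We have $\Pr(E_p)=\kappa^{m\ell}$, where $\kappa=|S|/Q\ge1/n$.

Let $I$ be the indicator function of $[0,\kappa)$ modulo $1$. For distinct $p,p'\in\mathcal P$ and uniform $g\in R$, the substitution $g=pp'g'$ gives
$$\Pr(p^{-1}g\in S,\ p'^{-1}g\in S)=\frac1Q\sum_{g'\in R}I(p'g'/Q)\,I(pg'/Q).$$
The function $I(p'x)I(px)$ has $O(Q^\delta)$ jumps on $[0,1)$, so this average differs from its integral by $O(Q^{\delta-1})$. By Parseval's identity and the bound $|\hat I(a)|\le1/|a|$, the integral is
$$\sum_{a\in\mathbb Z}\hat I(ap)\hat I(-ap')=\kappa^2+O\big(1/(pp')\big).$$
As $\delta\le1/8$, the events $E_p$ and $E_{p'}$ have covariance $O(Q^{-2\delta})$. By Chebyshev's inequality, none of the events occurs with probability $O(1/|\mathcal P|+Q^{-2\delta})\le Q^{-\delta+o(1)}$. $\square$

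**Theorem 3** *Assume (A1), (A2) and $1\le m\le\min\{k,\ell\}$. Suppose that every demand is at least $Q^{1-m/k+\theta}$ pallets, for a fixed $\theta>0$.*

*(i) If $m<\min\{k,\ell\}$, then for every $\varepsilon>0$ there is a constant $A$ such that, for large $Q$,*
$$\Pr(B_0/A\le\Delta_m\le AB_0)\ge1-\varepsilon .$$

*(ii) If $m=\min\{k,\ell\}$, then $\Pr(\Delta_m=0)\to1$.*

**Proof.** We may assume $\theta\le1$. We first give a condition for vectors $x_s\in\mathcal X$ to be cumulative purchases under $m$ designs. Suppose that $\|x_s-D_s/Q_2\|=O(Q)$ for all $s$, and that the matrix with rows $\bar x_s$ is realizable as $YG$.

Extend row $j$ of $G$ by a last coordinate that brings its sum to $Q$. This coordinate is nonnegative, so the result is a design $q_j$. In period $t$, let customer $c$ buy $y_{(c,t),j}-y_{(c,t-1),j}\ge0$ pallets of design $j$, where all quantities vanish for $t=0$. The remainder
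$$x_{(c,t)}-x_{(c,t-1)}-\sum_j\big(y_{(c,t),j}-y_{(c,t-1),j}\big)q_j$$
lies in the kernel $Q\mathbb Z^n$ of the map $x\mapsto\bar x$. Each of its coordinates is at least
$$Q^{2-m/k+\theta}-O(Q)-mQ^{2-m/k+\theta/2},$$
which is positive for large $Q$. The remainder can therefore be bought in full pallets.

For (ii), we have $\mathcal M=R^{k\times\ell}$ and $m(k+\ell-m)=k\ell$. By Proposition 4, a fraction $o(1)$ of all matrices are not realizable. By Proposition 1, the matrix with rows $\bar x_s^*$ is one of a bounded number of fixed translates of reference matrices. By (2), all these translates are realizable with probability $1-o(1)$. We may then take $x_s=x_s^*$, which gives $z_m=z_\infty$.

For (i), the lower bound is Theorem 1(i). For the upper bound, let $b=\lceil A_2B_0\rceil$ with $A_2$ constant. By Theorem 2, the fraction of matrices farther than $b$ from $\mathcal M$ can be made arbitrarily small by the choice of $A_2$. By Proposition 4, the fraction within $b$ of a member of $\mathcal M$ that is not realizable is
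$$\ll Q^{m(k+\ell-m)-\delta/2}(b/Q)^{k\ell}=o(1).$$

To protect against shortage in the last period, add $\ell b(\mathbf 1-ne_{i^+})\in\mathcal X$ to the vectors $x_s^\pm$ with $t=\tau$. This translates each reference matrix by a fixed matrix. Choose $A_2$ so that, by (2), with probability at least $1-\varepsilon$ all $2^k$ translated matrices are within $b$ of realizable matrices. By (A2), with probability $1-O(b/Q)=1-o(1)$ we also have $\sigma_s\ge n\ell b$ for all $s$. Assume that both events occur.

By Proposition 1, we can choose the signs so that $\|x_s^\pm-x_s^*\|=O(1)$, with the sign $+$ whenever $t=\tau$. Take a realizable matrix within $b$ of the corresponding translated reference matrix. Lift its rows to vectors $x_s\in\mathcal X$ by changing each of the first $\ell$ coordinates by at most $b$ and compensating in the last coordinate. No coordinate moves by more than $\ell b$.

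For $t=\tau$ we then have $x_{si}\ge u_{si}$ for $i\ne i^+$, and
$$x_{si^+}\ge u_{si^+}+\sigma_s-n\ell b\ge u_{si^+}.$$
All demand is therefore met. By the first part of the proof, the $x_s$ are cumulative purchases under $m$ designs. Since $\|x_s-x_s^*\|=O(b)$, their cost is at most $z_\infty+O(b)$. $\square$

Theorem 1 shows that two features of Theorem 3(i) are necessary. If all demands are at most $Q^\beta$ pallets with $0<\beta<1-m/k$, the price is larger by a power of $Q$. The same is true if the catalogue is chosen without seeing the demands. In particular, a catalogue optimized for one set of customers loses at least a multiple of $Q^{1-m/\ell}$ on an independent set satisfying (A2), with high probability. Its cost on the original customers thus understates its cost on new ones.

The result also quantifies diminishing returns. If every demand is at least $Q$ pallets, the volume condition holds for all $m\ge1$. For $m+1<\min\{k,\ell\}$, passing from $m$ to $m+1$ designs then divides the price by a factor of order $Q^{(k+\ell-2m-1)/(k\ell)}$, in probability. Each further design gives a smaller proportional reduction.

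## 5. Conclusion

We have determined the price of standardization up to constant factors, in probability, for random instances satisfying (A1), (A2) and a volume condition whose exponent is best possible. The price is governed by the distance from a random matrix modulo $Q$ to the matrices of rank at most $m$. This explains why customers and products enter the formula symmetrically.

The results are asymptotic in the pallet height. They do not predict the costs in the data of Yaman and Şen, where pallets have six rows and some demands are zero. For orders below the volume threshold we have only the lower bound of Theorem 1(ii), and the true order remains open. We also do not know whether $\Delta_m/B_0$ has a limiting distribution, or whether a catalogue with price $O(B_0)$ can be found in time polynomial in $\log Q$.
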